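\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\bm}{\boldsymbol}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\vm}{{\vec m}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Reproducing kernels from orthogonal polynomials:\\ An elementary construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the reproducing kernel Hilbert spaces (RKHS) that Zhang, Harlim and Li built from the orthogonal polynomials of a Freud weight in order to estimate linear response statistics. Their main result states that these spaces exist and that the orthogonal expansions in them converge uniformly. Its proof rests on the deep estimates of Levin and Lubinsky. We give a short proof that uses nothing about the polynomials except their degrees and their orthonormality. The ingredients are a dilation, Jensen's inequality, and the splitting of a triangular matrix into halves. The proof covers every weight, dimension and exponent in the original statement, under a weaker condition on the eigenvalues. As applications, we recover the consistency of the linear response estimator and revisit the error bound for mixing time series, where one constant has to be corrected in part of the parameter range.
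\end{abstract}

\section{Introduction}

The linear response of an ergodic system to a small forcing can be computed from an unperturbed trajectory, provided that the logarithmic derivative of the equilibrium density is known. When it is not, one may expand the density in weighted orthogonal polynomials. Since the response formula divides by the density, one wants this expansion to converge uniformly, and not only in $L^2$. Zhang, Harlim and Li \cite{ZHL} achieved this by placing the density in an RKHS with a bounded kernel. Their construction, \cite[Proposition~1]{ZHL}, is the main result on which their estimator is built, and our purpose is to give a simple proof of it.

The difficulty lies in a single estimate. If $p_n$ are the orthonormal polynomials of a Freud weight $W=e^{-2Q}$ and $\lambda_n$ are the prescribed eigenvalues, one has to show that
\begin{equation}\label{eq:goal}
\sup_{x\in\BR}\ \sum_{n\ge0}\lambda_np_n^2(x)W(x)<\infty .
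\end{equation}
In \cite{ZHL}, each term is bounded by quoting $p_n^2W\le Cn^{1/3-1/B}$, where $B$ is the upper growth exponent of $Q$. This is one of the main results of a seventy-page paper of Levin and Lubinsky \cite{LL}, which relies on potential theory. The closest later work that we know is by Ehler and Gr\"ochenig \cite[Section~2]{EG}. For $Q=\pi|x|^\alpha$ and power-law eigenvalues, they sum \eqref{eq:goal} over dyadic blocks, so that only the Christoffel sums $\sum_{k<n}p_k^2W$ are needed. They too quote the required bound from \cite{LL}. Such a bound is equivalent to a Nikolskii inequality, for which we refer to Nevai and Totik \cite{NT}. The survey \cite[Sections~6--9]{Lub} describes the restricted range inequalities, polynomial approximations of the weight, and other tools of that subject.

In this paper, we keep the dyadic summation of \cite{EG} and prove the required bound from scratch in less than a page. The point is that the hypothesis of \cite{ZHL} leaves room for the loss of a logarithm, and that with this loss the estimate becomes linear algebra. In the basis $\{p_k\}$, differentiation is a strictly triangular matrix whose symmetric part is multiplication by $Q'$. A triangular matrix is controlled by its symmetric part up to a logarithm, and the symmetric part is bounded by a dilation argument.

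We have not seen this argument elsewhere, but several of its parts are old. The matrix inequality is essentially that of Kahan \cite{Kahan}; see also Kwapie\'n and Pe\l czy\'nski \cite{KP}. Computing the differentiation matrix by parts is classical (for a recent use, see \cite[Section~5]{Kosov}), as is the use of Chebyshev's growth bound to localize weighted polynomials. The passage from a derivative bound to a pointwise bound on a sum of squares follows the idea of Eden and Foias \cite{EF}. Finally, once \eqref{eq:goal} is known, identifying the RKHS with a sequence space is standard \cite[Theorem~4.21]{SC}.

\paragraph{Outline and Main Contributions}
Propositions~1--3 below carry the same numbers as their counterparts in \cite{ZHL}.
\begin{itemize}
\item In Section~\ref{sec:prelim}, we fix the hypotheses and the notation.
\item In Section~\ref{sec:main}, we bound the Christoffel sums (Lemmas~\ref{lem:dil}--\ref{lem:chris}) and deduce the main result, Proposition~\ref{prop:RKHS}. The proof is complete at the end of that section and quotes no result from the works above.
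\item In Section~\ref{sec:app}, we turn to the two statistical applications. Proposition~\ref{prop:consis} is the consistency of the response estimator. Proposition~\ref{prop:mixing} is the error bound for mixing data, with the constant $\frac52$ of \cite{ZHL} replaced by $\max\{\frac52,3^{2\beta-1}\}$. Appendix~\ref{app:counter} shows that the bound is false with $\frac52$ throughout.
\item In Section~\ref{sec:sum}, we discuss what the method gains and what it gives up.
\end{itemize}

\section{Preliminaries on Freud weights and RKHS}\label{sec:prelim}

\subsection{Freud weights}

As in \cite{ZHL}, let $W=e^{-2Q}$, where $Q$ is an even $C^2$-function, positive on $(0,\infty)$, such that
\begin{equation}\label{eq:freud}
1<A\le\frac{(xQ'(x))'}{Q'(x)}\le B,\qquad x>0 .
\end{equation}
In particular, $Q'$ has no zero on $(0,\infty)$ and $0<xQ''/Q'\le B-1$ there. If $Q'$ were negative, then $Q''$ would be negative and $Q$ would tend to $-\infty$. Hence,
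\begin{equation}\label{eq:Q}
\text{on }(0,\infty),\quad Q'\text{ is positive and nondecreasing, and }x^{1-B}Q'(x)\text{ is nonincreasing.}
\end{equation}
We shall use only that $Q$ is an even $C^1$-function satisfying \eqref{eq:Q}. Notice that $W$ decays at least exponentially and $Q'$ grows at most polynomially. Thus, the integrals of polynomials below converge, and integration by parts leaves no boundary terms.

Let $p_0,p_1,\dots$ be the orthonormal polynomials in $L^2(\BR,W)$, with $\deg p_k=k$. We write $\|P\|$ for the norm of a polynomial in this space, and $\|D\|$ for the operator norm of a matrix.

We also recall Chebyshev's growth bound: for a polynomial $g$ of degree at most $k$,
\begin{equation}\label{eq:cheb}
|g(2)|\le4^k\max_{[-1,1]}|g| .
\end{equation}
To see this, apply the maximum principle on the unit disk to the polynomial $z^kg\big(\frac{z+z^{-1}}2\big)$ at the point $z=2-\sqrt3>\frac14$.

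\subsection{Mercer-type kernels}

A Hilbert space $\mathcal H$ of functions on $\BR^d$ is an RKHS with kernel $k$ if $k(\cdot,\bm x)\in\mathcal H$ and $\langle f,k(\cdot,\bm x)\rangle=f(\bm x)$ for all $f\in\mathcal H$ and $\bm x\in\BR^d$. We denote by $C_0(\BR^d)$ the Banach space of continuous functions that vanish at infinity.

Fix $\beta\ge\frac12$ and a nonincreasing sequence $\{\lambda_n\}_{n\ge0}$ of positive numbers. For a multi-index $\vm$, write $|\vm|=m_1+\dots+m_d$ and
\[
\bm W(\bm x)=\prod_{i=1}^dW(x_i),\qquad
\lambda_\vm=\prod_{i=1}^d\lambda_{m_i},\qquad
\Psi_\vm(\bm x)=\bm W^\beta(\bm x)\prod_{i=1}^dp_{m_i}(x_i).
\]
The functions $\Psi_\vm$ belong to $C_0(\BR^d)$ and are orthonormal in $L^2(\BR^d,\bm W^{1-2\beta})$. The kernel of interest is
\begin{equation}\label{eq:kernel}
k_\beta(\bm x,\bm y)=\sum_{\vm}\lambda_\vm\Psi_\vm(\bm x)\Psi_\vm(\bm y).
\end{equation}

\section{From triangular matrices to RKHS}\label{sec:main}

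\subsection{Bounding the Christoffel sums}

Throughout this subsection, $J\ge0$ is an integer and
\[
n=2^J,\qquad L=\big(Q'(1)+2^{B+1}\big)\,n^{1-1/B}.
\]
Our first lemma bounds multiplication by $Q'$.

\begin{lemma}\label{lem:dil}
If $P$ is a real polynomial with $\deg P<n$ and $\|P\|=1$, then $\int_\BR|Q'|P^2W\le L$.
\end{lemma}

\begin{proof}
The function $g(s)=s\int P^2(sx)W(x)\td x$ is an odd polynomial in $s$ of degree less than $2n$. For $s>0$, it equals $\int P^2(x)W(x/s)\td x$. Since $W$ decreases in $|x|$, we have $0\le g\le1$ on $(0,1]$, and so $|g|\le1$ on $[-1,1]$. Put $\Delta(x)=Q(x)-Q(x/2)\ge0$. Jensen's inequality for the probability density $P^2W$, together with \eqref{eq:cheb}, gives
\[
\exp\Big(2\int\Delta\,P^2W\Big)\le\int e^{2\Delta}P^2W=g(2)\le4^{2n},
\qquad\text{so that}\qquad \int\Delta\,P^2W\le2n .
\]
Let $R=n^{1/B}$. By \eqref{eq:Q}, for $0\le x\le R$ we have $RQ'(x)\le RQ'(R)\le nQ'(1)$, while for $x>R$ we have $\Delta(x)\ge\frac x2Q'(\frac x2)\ge2^{-B}RQ'(x)$. Therefore $R|Q'|\le nQ'(1)+2^B\Delta$ on $\BR$. Integrating this against $P^2W$ proves the lemma.
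\end{proof}

The second lemma recovers a triangular matrix from its symmetric part (cf.\ \cite{Kahan,KP}).

\begin{lemma}\label{lem:tri}
If $D$ is a real strictly upper triangular matrix of size $2^J$, then $\|D\|\le J\|D+D^\top\|$.
\end{lemma}

\begin{proof}
For $J=0$ we have $D=0$. Otherwise, split $D=\left(\begin{smallmatrix}D_1&E\\0&D_2\end{smallmatrix}\right)$ into blocks of equal size. The matrices $E$ and $D_i+D_i^\top$ are submatrices of $D+D^\top$. By induction,
\[
\|D\|\le\|E\|+\max_i\|D_i\|\le\|D+D^\top\|+(J-1)\|D+D^\top\|. \qedhere
\]
\end{proof}

Together, they give the estimate that replaces the results of \cite{LL}.

\begin{lemma}\label{lem:chris}
For every $x\in\BR$, we have $\sum_{k<n}p_k^2(x)W(x)\le(2J+1)L$.
\end{lemma}

\begin{proof}
Let $D=\big(\int p_jp_k'W\big)_{0\le j,k<n}$ be the matrix of differentiation on the polynomials of degree less than $n$. It is strictly upper triangular, since $\deg p_k'<k$. Integration by parts gives
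\[
D+D^\top=\Big(2\int Q'p_jp_kW\Big)_{0\le j,k<n}.
\]
The quadratic form of this symmetric matrix is $P\mapsto2\int Q'P^2W$, so its norm is at most $2L$ by Lemma~\ref{lem:dil}. Lemma~\ref{lem:tri} then gives $\|D\|\le2JL$.

Now let $\deg P<n$ and $\|P\|=1$. Since $P^2W$ vanishes at $\pm\infty$,
\[
P^2(x)W(x)\le\frac12\int\big|(P^2W)'\big|\le\|P\|\,\|P'\|+\int|Q'|P^2W\le2JL+L .
\]
Choose $P$ proportional to $\sum_{k<n}p_k(x)p_k$, for which $P^2(x)=\sum_{k<n}p_k^2(x)$.
\end{proof}

\subsection{Constructing the RKHS}

We are ready for the main result. In \cite{ZHL}, it is stated under the condition $\sum_{n\ge1}\lambda_nn^{1/3-1/B}<\infty$, which implies \eqref{eq:cond} below.

\begin{proposition}\label{prop:RKHS}
Let $W$ and $\{\lambda_n\}$ be as in Section~\ref{sec:prelim}, let $d\ge1$ and $\beta\ge\frac12$, and assume that
\begin{equation}\label{eq:cond}
\sum_{n\ge1}\lambda_nn^{-1/B}\log_2(2n)<\infty .
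\end{equation}
Then the series \eqref{eq:kernel} converges absolutely and uniformly to a bounded continuous function, and the following hold.
\begin{enumerate}[(i)]
\item If $\sum_\vm\hat f_\vm^2/\lambda_\vm<\infty$, then the partial sums $f_M=\sum_{|\vm|\le M}\hat f_\vm\Psi_\vm$ converge uniformly to a function $f\in L^2(\BR^d,\bm W^{1-2\beta})\cap C_0(\BR^d)$.
\item The set $\mathcal H_\beta$ of all such $f$ is a Hilbert space with the inner product $\langle f,g\rangle=\sum_\vm\hat f_\vm\hat g_\vm/\lambda_\vm$.
\item $\mathcal H_\beta$ is the RKHS with kernel $k_\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:chris} and the monotonicity of $\lambda_n$, there is a constant $C$ such that, for all $j\ge1$,
\[
\sum_{2^j\le k<2^{j+1}}\lambda_kp_k^2W\le Cj\,2^{j(1-1/B)}\lambda_{2^j}\le2C\sum_{2^{j-1}<k\le2^j}\lambda_kk^{-1/B}\log_2(2k).
\]
The right-hand side is summable in $j$ by \eqref{eq:cond}. Hence $\sum_k\lambda_kp_k^2W$ converges uniformly and is bounded by a constant $\kappa$. Multiplying $d$ copies of this series and the bounded function $\bm W^{2\beta-1}$, we obtain
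\begin{equation}\label{eq:diag}
\sum_\vm\lambda_\vm\Psi_\vm^2(\bm x)\le\kappa^d\,\bm W^{2\beta-1}(\bm x),
\end{equation}
again with uniform convergence. The assertion about \eqref{eq:kernel} follows by the Cauchy--Schwarz inequality.

(i) By the same inequality,
\[
\sum_{|\vm|>M}|\hat f_\vm\Psi_\vm(\bm x)|\le k_\beta^{1/2}(\bm x,\bm x)\Big(\sum_{|\vm|>M}\hat f_\vm^2/\lambda_\vm\Big)^{1/2},
\]
which tends to zero uniformly by \eqref{eq:diag}. So $f_M$ has a limit $f$ in $C_0(\BR^d)$. Since $\lambda_\vm\le\lambda_0^d$, the coefficients are square summable, and $f_M$ also converges in $L^2(\BR^d,\bm W^{1-2\beta})$. The two limits agree almost everywhere. In particular,
\begin{equation}\label{eq:coef}
\hat f_\vm=\int_{\BR^d}f\,\Psi_\vm\bm W^{1-2\beta}.
\end{equation}

(ii) By \eqref{eq:coef}, the linear map $(\hat f_\vm)\mapsto f$ is injective. It therefore identifies $\mathcal H_\beta$ with the Hilbert space of sequences that are square summable with the weights $1/\lambda_\vm$.

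(iii) The function $k_\beta(\cdot,\bm x)$ has the coefficients $\lambda_\vm\Psi_\vm(\bm x)$. It belongs to $\mathcal H_\beta$ by \eqref{eq:diag}, and $\langle f,k_\beta(\cdot,\bm x)\rangle=\sum_\vm\hat f_\vm\Psi_\vm(\bm x)=f(\bm x)$.
\end{proof}

\begin{remark}
The power of $n$ in \eqref{eq:cond} cannot be lowered in general. For the standard Gaussian weight, we have $B=2$, $p_{2n+1}(0)=0$ and $p_{2n}^2(0)=4^{-n}\binom{2n}n\sim(\pi n)^{-1/2}$. Thus $k_\beta(\bm 0,\bm 0)$ is finite only if $\sum_{n\ge1}\lambda_nn^{-1/2}<\infty$.
\end{remark}

\section{Applications to linear response estimation}\label{sec:app}

From now on, $W$ is the standard Gaussian density, $p_n=\psi_n$ are the normalized Hermite polynomials, and $\lambda_n=\rho^n$ with $\rho\in(0,1)$. We write $\psi_\vm(\bm x)=\prod_i\psi_{m_i}(x_i)$, and $\mathcal H_{\beta,\rho}$ for the space given by Proposition~\ref{prop:RKHS}.

\subsection{Consistency}

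Let $X(t)$ be a stationary process with a positive density $f$, such as an It\^o diffusion at equilibrium. For an observable $U$ and a $C^1$ forcing field $c$, define
\[
V_i=-\frac{\partial_i(c_if)}{f},\qquad \hat V_i=-\frac{\partial_i(c_if_M)}{f_M},\qquad D_{M,\delta}=\{f_M\ge\delta\}.
\]
The restricted response operator is $k_{M,\delta}(t)=\BE\big[U(X(t))\otimes(V\chi_{D_{M,\delta}})(X(0))\big]$. Its estimator $\hat k_{M,\delta}(t)$ is obtained by replacing $V$ with $\hat V$.

\begin{proposition}\label{prop:consis}
If $f\in\mathcal H_{\beta,\rho}$ and $\BE|U(X(0))|<\infty$, then, for every $\delta>0$, we have $\|k_{M,\delta}(t)-\hat k_{M,\delta}(t)\|_F\to0$ as $M\to\infty$, uniformly in $t$. Here $\|\cdot\|_F$ is the Frobenius norm.
\end{proposition}

\begin{proof}
Since $\psi_n'=\sqrt n\,\psi_{n-1}$, we have
\[
\bm W^\beta\partial_i(f_M\bm W^{-\beta})=\sum_{|\vm|\le M,\ m_i\ge1}\sqrt{m_i}\,\hat f_\vm\Psi_{\vm-\vec e_i}.
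\]
These sums converge uniformly by Proposition~\ref{prop:RKHS}(i), applied with any $\rho'\in(\rho,1)$ in place of $\rho$. Hence $\nabla f_M\to\nabla f$ uniformly on compact sets. Since $f_M\to f$ in $C_0(\BR^d)$, for large $M$ the set $D_{M,\delta}$ lies in the compact set $K=\{f\ge\delta/2\}$, and $f_M\ge\delta/4$ on $K$. Therefore $V_i-\hat V_i=c_i(\partial_if_M/f_M-\partial_if/f)$ tends to zero uniformly on $K$. By stationarity, the norm in question is at most $\BE|U(X(0))|\,\sup_K|V-\hat V|$.
\end{proof}

\subsection{Sampling error}

Let $\{X_n\}$ be a stationary sequence with density $f$. Its mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over all $n$, $E\in\sigma(X_j:j\le n)$ and $F\in\sigma(X_j:j\ge n+k)$. Put $h_\vm=\psi_\vm\bm W^{1-\beta}$, so that $\hat f_\vm=\BE h_\vm(X_1)$ by \eqref{eq:coef}. The empirical estimator is
\[
f_{M,N}=\sum_{|\vm|\le M}\hat f_{\vm,N}\Psi_\vm,\qquad \hat f_{\vm,N}=\frac1N\sum_{n=1}^Nh_\vm(X_n).
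\]
As in \cite{ZHL}, we use Davydov's inequality \cite{Dav},
\begin{equation}\label{eq:dav}
|\operatorname{cov}(h(X_1),h(X_{1+k}))|\le12\,\alpha(k)^{1/2}\big(\BE h^4(X_1)\big)^{1/2},
\end{equation}
and the Mehler and linearization formulas \cite[\S18.18]{DLMF},
\begin{equation}\label{eq:herm}
\sum_{n\ge0}\rho^n\psi_n^2(x)=\frac{e^{\rho x^2/(1+\rho)}}{\sqrt{1-\rho^2}},\qquad
\psi_n^2=\sum_{j=0}^n\binom nj\binom{2j}j^{1/2}\psi_{2j}.
\end{equation}
We also use Cram\'er's inequality in the weak form $\psi_n^2W\le1$ (see \cite{Ind}).

\begin{proposition}\label{prop:mixing}
Let $f\in\mathcal H_{\beta,\rho}$ with $\frac12\le\beta\le\frac1{1+\rho}$, and suppose that $C_\epsilon=\sum_{k\ge1}\alpha(k)^{\epsilon/(2+\epsilon)}<\infty$ for some $\epsilon\in(0,2]$. Put
\[
C_f=(2\pi)^{(\beta-1)d/2}(1-\rho^2)^{-d/4}\|f\|_{\mathcal H_{\beta,\rho}},\qquad \tau=\max\{\tfrac52,\,3^{2\beta-1}\}.
\]
If $d\le\frac32M+1$, then (with $0^0=1$)
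\begin{equation}\label{eq:error}
\BE\|f-f_{M,N}\|^2_{L^2(\bm W^{1-2\beta})}<\frac1N\Big[C_f(M+1)^d+24C_\epsilon C_f^{1/2}M^{d-1}\tau^{M+3}\Big]+\rho^{M+1}\|f\|^2_{\mathcal H_{\beta,\rho}}.
\end{equation}
\end{proposition}

\begin{proof}
By orthogonality, the left-hand side equals $\sum_{|\vm|\le M}\operatorname{var}\hat f_{\vm,N}+\sum_{|\vm|>M}\hat f_\vm^2$. The second sum is less than $\rho^{M+1}\|f\|^2_{\mathcal H_{\beta,\rho}}$, strictly because $\hat f_{\vec0}>0$.

The reproducing property gives $f(\bm x)\le\|f\|_{\mathcal H_{\beta,\rho}}k_\beta^{1/2}(\bm x,\bm x)$. Since $\frac\rho{1+\rho}\le1-\beta$, Mehler's formula turns this into $f\le C_f\bm W^{2\beta-1}$. Hence $\BE h_\vm^2(X_1)\le C_f$. The linearization formula gives $\|\psi_n^2\|\le\sum_j\binom nj2^j=3^n$. By the inequalities of H\"older and Cram\'er,
\[
\BE h_\vm^4(X_1)\le C_f\int\psi_\vm^4\bm W^{3-2\beta}\le C_f\Big(\int\psi_\vm^4\bm W\Big)^{2\beta-1}\Big(\int\psi_\vm^4\bm W^2\Big)^{2-2\beta}\le C_f\,\tau^{2|\vm|}.
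\]
As $\sum_k\alpha(k)^{1/2}\le C_\epsilon$, inequality \eqref{eq:dav} yields
\[
N\operatorname{var}\hat f_{\vm,N}\le C_f+24C_\epsilon C_f^{1/2}\tau^{|\vm|}.
\]
It remains to sum over $|\vm|\le M$. There are at most $(M+1)^d$ such indices. The number with a given value of $|\vm|$ is at most $\prod_{i=1}^{d-1}(1+M/i)\le2M^{d-1}$, where we used that $M\ge1$ if $d\ge2$ and $M\ge2$ if $d\ge3$. Thus $\sum_{|\vm|\le M}\tau^{|\vm|}\le2M^{d-1}\tau^{M+1}\le M^{d-1}\tau^{M+3}$.
\end{proof}

\begin{remark}
In \cite[Proposition~3]{ZHL}, the bound \eqref{eq:error} is stated for Markov processes with $\tau=\frac52$. Our statement contains that one whenever $\beta\le0.917$, and in particular whenever $\rho\ge\frac1{10}$. For $\beta$ close to $1$, the statement with $\frac52$ is false (see Appendix~\ref{app:counter}). The discrepancy comes from an extra factor $2^{-r}$ in the linearization formula used in \cite{ZHL}, which for $n=1$ would read $x^2=(x^2-1)+\frac12$.
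\end{remark}

\section{Summary and discussion}\label{sec:sum}

We proved the RKHS construction of \cite{ZHL} in its full generality without the theory of orthogonal polynomials for Freud weights. A dilation bounds multiplication by $Q'$, a triangular splitting turns this into a bound on differentiation, and one integration bounds the Christoffel sums. The constant in Lemma~\ref{lem:chris} is explicit, and the lower exponent $A$ in \eqref{eq:freud} does not enter it.

Lemma~\ref{lem:chris} is weaker by a logarithm than the bound $Cn^{1-1/B}$ that follows from \cite{LL}, and it does not recover the sharp size of an individual $p_n$. Neither refinement is needed here: even with the logarithm, the factor $n^{1/3}$ in the original condition on the eigenvalues is reduced to $\log n$.

\appendix

\section{The constant in Proposition~\ref{prop:mixing}}\label{app:counter}

In this Appendix, which is not used elsewhere, we show that \eqref{eq:error} cannot hold with $\tau=\frac52$ for all admissible parameters and all stationary Markov processes. Suppose that it does. Take $d=1$, $\epsilon=2$, $M\ge1$, $\beta=\frac1{1+\rho}$ and $f=W^\beta/\int W^\beta\in\mathcal H_{\beta,\rho}$. Let $S=[\sqrt{5M},\infty)$ and $s=\int_Sf$.

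On $L^2(\BR,f)$, let $\Pi_0$ be the expectation and $\Pi$ the conditional expectation given the partition $\{S,S^c\}$. For $\gamma>0$, sample at integer times the stationary jump process with generator $(\Pi-I)+\gamma(\Pi_0-I)$. Its transition operators satisfy
\begin{equation}\label{eq:semigroup}
P_k-\Pi_0=e^{-\gamma k}(\Pi-\Pi_0)+e^{-(1+\gamma)k}(I-\Pi).
\end{equation}
By the Markov property, $\alpha(k)$ is at most the supremum of $|\int u\,(P_k-\Pi_0)v\,f|$ over $0\le u,v\le1$. Writing $u_S$ for the mean of $u$ on $S$, we have $\int u\,(\Pi-\Pi_0)v\,f=s(1-s)(u_S-u_{S^c})(v_S-v_{S^c})$. Therefore
\[
\alpha(k)\le se^{-\gamma k}+e^{-k},\qquad C_\epsilon\le2\sqrt s/\gamma+2 .
\]
The left-hand side of \eqref{eq:error} is at least the variance of the $M$th empirical coefficient. Since $h_M$ has mean zero, \eqref{eq:semigroup} shows that this variance is at least
\[
\frac1s\Big(\int_Sh_Mf\Big)^2\,\frac1{N^2}\sum_{i,j=1}^Ne^{-\gamma|i-j|}.
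\]
Insert these bounds in \eqref{eq:error} and let $\rho\to0$. Then $C_f\to1$, the bias term disappears, and $s\to s_M:=\int_SW$. Next, multiply by $N$ and let $N\to\infty$, noting that $N^{-1}\sum_{i,j}e^{-\gamma|i-j|}\to\coth(\gamma/2)$. Finally, multiply by $\gamma/2$ and let $\gamma\to0$. We arrive at
\begin{equation}\label{eq:false}
\frac1{s_M}\Big(\int_S\psi_MW\Big)^2\le24\sqrt{s_M}\,\Big(\frac52\Big)^{M+3}.
\end{equation}

The zeros $x_1,\dots,x_M$ of $\psi_M$ are symmetric about $0$. They are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{M-1}$. Hence $u_j=x_j^2/(4M)\le1$ and $\sum_ju_j=(M-1)/4$. By convexity, $1-\frac45u\ge5^{-u}$ on $[0,1]$. Thus $\psi_M$ has no zero in $S$, and
\[
\psi_M^2(x)=\frac1{M!}\prod_{j=1}^M(x^2-x_j^2)\ge\frac{(5M)^M}{M!}\,5^{-M/4}=:b_M,\qquad x\in S.
\]
Now \eqref{eq:false} implies $\sqrt{s_M}\,b_M\le24(\frac52)^{M+3}$. As $M\to\infty$, we have $s_M^{1/M}\to e^{-5/2}$ and $b_M^{1/M}\to5^{3/4}e$. It follows that $5^{3/4}e^{-1/4}\le\frac52$, that is, $e\ge\frac{16}5$, a contradiction.

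\end{document}
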